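\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Optimal Base Model Rescaling:\\ Learning $\alpha$-LoRA in Polynomial Time at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
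\maketitle

\begin{abstract}
$\alpha$-LoRA adapts a frozen $m\times p$ matrix $W$ by rescaling its rows and adding an update of rank $r$. Its existing analysis covers one scalar factor and no rank constraint, and the vector of factors is trained by a heuristic. We solve the joint learning problem for a linear layer with Gaussian noise of variance $\sigma^2$. For \emph{every} base matrix, a polynomial-time algorithm returns scales and an adapter of rank at most $(2+\varepsilon)r$ with squared error $O_\varepsilon(\sigma^2r(m+p))$. This is the minimax rate of plain LoRA, with no logarithmic loss. It needs no incoherence, spectral gap or conditioning assumption. The factor $2$ in the rank is optimal under the Unique Games Conjecture, and the convex estimator induced by weight decay can miss the rate by a factor of order $m$. In a Gaussian mixture with $m\gtrsim p$ classes, $O(r)$ examples per class bring the error within any fixed distance of the Bayes error.
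\end{abstract}

\section{Introduction}
Fine-tuning adapts a pre-trained model to a new task from few examples. Low-Rank Adaptation (LoRA) \cite{hu} does so by replacing a frozen matrix $W$ with $W+AB$, where $AB$ has small rank. El Firdoussi, Chayti, Seddik and Jaggi \cite{src} proposed to rescale the base model as well, using $\diag(\alpha)W+AB$, and called the method $\alpha$-LoRA. The matrices produced by DoRA \cite{dora} have the same form \cite{atlas}.

The theory in \cite{src} gives the best \emph{scalar} $\alpha$ for a binary ridge classifier. The method itself has a \emph{vector} $\alpha$ and a rank constraint. There the scales are trained heuristically, and better selection algorithms are left to future work. Can the scales be learned efficiently together with the adapter, and how much more data does this take?

Counting parameters suggests that the scales cost as much as one extra unit of rank. Computation is the obstacle. For fixed $\alpha$ the best adapter comes from a singular value decomposition, but the joint fit is NP-hard. The two terms can also be huge and nearly cancel, so that bounds in terms of the norm of the adapter become useless. We show that rescaling nevertheless costs only a constant factor in risk, whatever the base model.

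\paragraph{Summary of contributions.}
\begin{enumerate}
\item We learn the scales and the adapter in polynomial time at the minimax rate, for every base matrix (Theorem~\ref{thm:main}).
\item We show that the rate and the output rank are optimal, the latter under the Unique Games Conjecture, and that weight decay does not attain the rate (Propositions~\ref{prop:lower} and~\ref{prop:wd}).
\item We give a simple deterministic estimator for any fixed number of base models, which is optimal up to one logarithm (Theorem~\ref{thm:multi}).
\end{enumerate}

\section{Related work}
\paragraph{Theory of fine-tuning.} Expressive power has been studied for LoRA \cite{zeng} and for neuron-wise scales \cite{giannou}. Statistical analyses of LoRA, such as \cite{arunan,duranthon}, keep the scale of the base model fixed. For a linear layer this is reduced-rank regression, where a truncated singular value decomposition is rate-optimal for any design \cite{bunea}. We obtain the counterpart of that result with unknown row scales.

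\paragraph{Low-rank estimation with nuisance terms.} For $W=I$ the model is low-rank plus diagonal. The guarantees for trace minimization \cite{saunderson} and HeteroPCA \cite{zhang,zhou} require incoherence. Musco, Musco and Woodruff \cite{musco} avoid incoherence by covering a mask with rectangles. They obtain rank $O(r/\varepsilon)$, with an additive error of $\varepsilon$ times the squared norm of the data. For general $W$ the model is a panel regression with unit-specific slopes and interactive effects. The estimators of \cite{pesaran,bai} rely on conditions on the factors and regressors, while \cite{armstrong} allows weak factors for a common slope. We know of no earlier efficient estimator that attains the optimal prediction rate for arbitrary $W$, even up to logarithms.

\paragraph{Algorithmic tools.} We use length-squared sampling \cite{fkv}, a leave-one-out argument in the spirit of \cite{cohen}, and Gaussian data fission \cite{leiner}. The outer loop follows the alternation of approximate head and tail projections in \cite{hegde}. The rounding step is modeled on Tyler's iteration \cite{tyler} and on radial isotropy in robust subspace recovery \cite{hardt}. The multi-source estimator adapts hierarchical matrices \cite{hackbusch} and the rectangles of \cite{musco} to a basis determined by the base models.

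\section{Problem setting and Background}
\subsection{Theoretical Setting}
\paragraph{Pre-training phase.} Pre-training supplies a known matrix $W\in\R^{m\times p}$ with rows $w_1,\dots,w_m$. We assume nothing about how it was obtained. The matrices that $\alpha$-LoRA represents at rank $r$ are
\[
\cC_r=\{\diag(\alpha)W+L:\ \alpha\in\R^m,\ \rank L\le r\}.
\]
Note that $\cC_r-\cC_{r'}\subset\cC_{r+r'}$.

\paragraph{Fine-tuning phase.} The target is an unknown matrix $\Theta\in\R^{m\times p}$, and we observe
\begin{equation}\label{eq:model}
Y=\Theta+\sigma Z,
\end{equation}
where $Z$ has independent $\mathcal N(0,1)$ entries and $\sigma>0$ is known. Section~\ref{sec:app} reduces classification and regression to \eqref{eq:model}. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and measure error by $\|\hat\Theta-\Theta\|^2$.

\begin{remark}[About identifiability]
The pair $(\alpha,L)$ need not be determined by $\Theta$. If $W$ has rank one, for instance, then $\diag(\alpha)W$ is itself a rank-one update. Our guarantees therefore concern the fine-tuned matrix.
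\end{remark}

\subsection{Background}
Once the row space of the adapter is fixed, the model is linear.

\begin{definition}[Adapter space]
For a subspace $F\subset\R^p$, let $\cA(F)$ be the space of matrices whose $i$-th row lies in $F+\R w_i$ for every $i$. Let $\Pi_F$ be the orthogonal projection onto $\cA(F)$. It acts row by row.
\end{definition}

Thus $\cC_r$ is the union of the spaces $\cA(F)$ with $\dim F\le r$, and the task is to find a good $F$. We will need fresh data at each stage of the search. The following standard device provides it (proof in Appendix~\ref{app:useful}).

\begin{lemma}[Gaussian splitting]\label{lem:split}
If $\sum_j\sigma^2/\tau_j^2\le1$ for finitely many $\tau_j>0$, then from $Y$ one can generate independent matrices $Y_j$ that follow \eqref{eq:model} with noise levels $\tau_j$.
\end{lemma}

\section{Main results}
We compare $\Theta$ with a matrix $\Theta^\circ=\diag(\alpha)W+L\in\cC_r$, where $1\le r\le\min(m,p)$. Running time counts arithmetic operations, symmetric eigendecompositions and random draws.

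\begin{assumption}[Numerical range]\label{ass}
A number $\Lambda\ge2$ is known such that $\|W\|\le\Lambda\sigma$, $\|\Theta\|\le\Lambda\sigma$ and $\|\alpha\|\le\Lambda$.
\end{assumption}

The number $\Lambda$ does not enter the error bound, and it enters the running time only through its logarithm. It may be exponentially large.

\begin{theorem}[Optimal learning of $\alpha$-LoRA]\label{thm:main}
Fix $\varepsilon\in(0,1/5]$. There is a randomized algorithm that takes $(W,Y,\sigma,r,\Lambda)$ and returns $\hat\Theta=\diag(\hat\alpha)W+\hat A\hat B$ with $\rank(\hat A\hat B)\le(2+\varepsilon)r$. For all $W$, $\Theta$ and $\Theta^\circ\in\cC_r$ satisfying Assumption~\ref{ass}, its expected running time is polynomial in $m$, $p$ and $\log\Lambda$, and
\[
\E\|\hat\Theta-\Theta\|^2\le C_\varepsilon\Big(\sigma^2r(m+p)+\log\log(16p)\,\|\Theta-\Theta^\circ\|^2\Big),
\]
where $C_\varepsilon$ depends only on $\varepsilon$. In particular, if $\Theta=\Theta^\circ$, the risk is at most $C_\varepsilon\sigma^2r(m+p)$.
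\end{theorem}

In words, an efficient learner that does not know the $m$ scales matches, up to a constant, the minimax risk of a learner that is told them.

The proof, in Appendix~\ref{app:main}, rests on the following observation. Take any set of rows and project out the span of the corresponding base rows. The scales disappear, and what remains of $\Theta^\circ$ has rank at most $r$. Hence a good $F$ is spanned by the leading principal directions of $\Theta$ together with a few base rows, sampled in proportion to the squared row norms of $\Theta$.

These norms are hidden by the noise. In dimension $D$ each is seen with an error of order at least $\sigma^2\sqrt D$, which can far exceed the budget per row. We therefore shrink the dimension gradually. Rough norms give a smaller subspace, in which the norms can be estimated more accurately, and so on. The losses along the way are summable, so no logarithm appears.

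Neither the rate nor the rank can be substantially improved.

\begin{proposition}[Optimality]\label{prop:lower}
\textup{(i)} For every $W$ and every $\Lambda\ge\max(2,\|W\|/\sigma,\sqrt{r(m+p)})$, every estimator has risk at least $c\,\sigma^2r(m+p)$ at some $\Theta=\Theta^\circ\in\cC_r$ satisfying Assumption~\ref{ass}. Here $c>0$ is universal.

\textup{(ii)} Suppose that a polynomial-time algorithm returns scales and an adapter of rank at most $br$, with risk at most $\sigma^2\mathrm{poly}(m,p)$ whenever $\Theta=\Theta^\circ\in\cC_r$ satisfies Assumption~\ref{ass}. Then minimum vertex cover has a randomized polynomial-time $b$-approximation in the same model of computation.
\end{proposition}

Approximating vertex cover within a constant $b$ is NP-hard for $b<\sqrt2$ \cite{kms}, and for $b<2$ under the Unique Games Conjecture \cite{kr}.

The obvious alternative is weight decay on $A$ and $B$. With no cap on the rank, this is the convex program
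\begin{equation}\label{eq:wd}
\min_{\alpha,L}\ \tfrac12\|Y-\diag(\alpha)W-L\|^2+\lambda\|L\|_*,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm.

\begin{proposition}[Failure of weight decay]\label{prop:wd}
Let $p=m+1$ and $\sigma=1$. There are $W$ and $\Theta\in\cC_1$ such that, with probability tending to one as $m\to\infty$, every solution of \eqref{eq:wd}, for every $\lambda>0$, has squared error at least $m^2/2500$.
\end{proposition}

On this instance Theorem~\ref{thm:main} gives error $O(m)$. Both propositions are proved in Appendix~\ref{app:lower}. Our last result allows several base models, each with its own vector of scales (proof in Appendix~\ref{app:multi}).

\begin{theorem}[Several base models]\label{thm:multi}
Let $W^{(1)},\dots,W^{(k)}$ be arbitrary. There is a deterministic estimator $\tilde\Theta$, computed from $(W^{(s)})_s$, $Y$ and $r$ by $O(m)$ singular value decompositions, with the following property. For every $\Theta$ and every $\Theta^\circ=\sum_s\diag(\alpha^{(s)})W^{(s)}+L$ with $\rank L\le r$,
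\[
\big(\E\|\tilde\Theta-\Theta\|^2\big)^{1/2}\le\|\Theta-\Theta^\circ\|+C\sigma\sqrt{r\,(p+km\log 2m)},
\]
where $C$ is universal.
\end{theorem}

This estimator needs neither $\sigma$ nor $\Lambda$, but its output need not have the form of an adapter.

\section{Applications}\label{sec:app}
Throughout this section, $\Theta\in\cC_r$, and Assumption~\ref{ass} is imposed on the reduced problem.

\subsection{Within the Gaussian mixture model: few-shot classification}
Consider $m$ equally likely classes, where class $i$ has law $\mathcal N(\theta_i,I_p)$ and $\theta_i=\alpha_iw_i+l_i$ is the $i$-th row of $\Theta$. This is a multi-class version of the model $\mu_\beta=\beta\mu+\mu^\perp$ of \cite{src}. Each class has its own alignment with the source, and the new components $l_i$ share an unknown subspace of dimension $r$.

\begin{corollary}[Excess test error]
With $n$ examples per class, the nearest-mean classifier built from $\hat\Theta$ has expected test error at most the Bayes error plus $C_\varepsilon\sqrt{r(1+p/m)/n}$.
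\end{corollary}

\begin{proof}
The empirical class means follow \eqref{eq:model} with $\sigma^2=1/n$. Let $f_i$ and $\hat f_i$ be the true and estimated class densities. If $\hat\imath$ maximizes $\hat f_i(x)$, then $\max_if_i(x)-f_{\hat\imath}(x)\le\sum_i|f_i(x)-\hat f_i(x)|$. So the excess error is at most
\[
\frac1m\sum_i\int|f_i-\hat f_i|\le\frac1m\sum_i\|\hat\theta_i-\theta_i\|\le\frac{\|\hat\Theta-\Theta\|}{\sqrt m}.
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Beyond classification: a linear layer with arbitrary inputs}
\begin{corollary}[Regression]
Suppose that we observe $\Theta X+\sigma Z$ for an arbitrary input matrix $X\in\R^{p\times n}$ of rank $q\geq 1$. In polynomial time one can find scales and an adapter of rank at most $(2+\varepsilon)r$ such that
\[
\frac1n\E\|(\hat\Theta-\Theta)X\|^2\le C_\varepsilon\frac{\sigma^2r(m+q)}n .
\]
If the test inputs have second moment matrix $\Sigma$ and $XX^\top/n\succeq\lambda\Sigma$, the expected excess test risk is at most $1/\lambda$ times this bound.
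\end{corollary}

\begin{proof}
Let the columns of $U\in\R^{n\times q}$ be an orthonormal basis of the row space of $X$. Multiplying the observation by $U$ gives \eqref{eq:model} with base $WXU$ and target $\Theta XU$. Apply Theorem~\ref{thm:main} with rank $\min(r,q)$, and multiply the resulting factor $\hat B$ on the right by a left inverse of $XU$. The last claim follows from $\|(\hat\Theta-\Theta)\Sigma^{1/2}\|^2\le\|(\hat\Theta-\Theta)X\|^2/(\lambda n)$.
\end{proof}

\section{Conclusion and limitations}
Row-wise rescaling makes the least-squares problem of LoRA NP-hard, yet it changes neither the optimal rate nor the possibility of reaching it efficiently. The price is a constant in the risk and a factor of about two in the rank.

Our results concern one linear layer under Gaussian noise, and do not cover end-to-end training of deep networks. The constants are large, and we have not tested the algorithms on data. We do not know whether the factor $\log\log(16p)$ on the approximation error can be removed. With $k$ base models, it is also open whether an efficient estimator can replace the term $rkm$ by the parameter count $(r+k)m$.

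\appendix
\section*{Appendix}
Section~\ref{app:useful} collects the basic lemmas, and Section~\ref{app:main} proves Theorem~\ref{thm:main}. The lower bounds are in Section~\ref{app:lower} and the multi-source result is in Section~\ref{app:multi}.

\paragraph{Notations.} The letter $C$ denotes universal constants, $P_F$ is the orthogonal projector onto $F$, and $\|\xi\|_{L^2}=(\E\|\xi\|^2)^{1/2}$. We set
\[
\rho=r(m+p),\qquad \ell=\log\log(16p),\qquad \cE=\|\Theta-\Theta^\circ\|.
\]
With maxima over orthogonal projectors $P$ of rank at most $r$, define the norms
\[
\|M\|_{(r)}=\max_P\|MP\|,\qquad [N]_r=\max_P|\Tr(PN)|\quad(N\text{ symmetric}).
\]
We have $\|M\|_{(r)}\le\|M\|$, with equality if $\rank M\le r$. Also $[N]_r\le\min(r\|N\|_\op,\sqrt r\|N\|)$.

\section{Useful results}\label{app:useful}
\subsection{General lemmas}
For an $a\times b$ matrix $Z$ of independent standard Gaussians, integrating the tail bounds in \cite[Theorems 4.4.5 and 4.6.1]{vershynin} gives
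\begin{equation}\label{eq:rmt}
\E\|Z\|_\op^2\le C(a+b),\qquad \E\|Z^\top Z-aI_b\|_\op\le C(\sqrt{ab}+b).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Put $\nu_j=\sigma^2/\tau_j^2$. After adding a dummy index if necessary, $\sum_j\nu_j=1$. Draw independent standard Gaussian matrices $G_j$, and set
\[
Y_j=Y+\sigma\Big(\nu_j^{-1/2}G_j-\sum_l\nu_l^{1/2}G_l\Big).
\]
These matrices are jointly Gaussian with mean $\Theta$. Different positions are independent, and corresponding entries of $Y_j$ and $Y_l$ have covariance $\sigma^2\mathbf 1_{j=l}/\nu_j$.
\end{proof}

\subsection{Sampling base rows}
The next bound involves neither the size of the scales nor that of the adapter.

\begin{lemma}[Sampling]\label{lem:sample}
Let $\Theta^\circ\in\cC_r$, and let $M\in\R^{m\times p}$ have rows $\mu_i$. Let $F_1$ be a subspace, put $Q=I-P_{F_1}$, and let $\pi$ be a probability vector with positive entries. Draw $i_1,\dots,i_{k-1}$ independently from $\pi$, and set $F'=F_1+\spn(w_{i_1},\dots,w_{i_{k-1}})$. Then
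\[
\|\dist(\Theta^\circ,\cA(F'))\|_{L^2}\le\|\Theta^\circ-M\|+\Bigg(\|MQ\|_{(r)}^2+\sqrt{\frac rk\sum_i\frac{\|\mu_i\|^4}{\pi_i}}\Bigg)^{1/2}.
\]
\end{lemma}

\begin{proof}
Draw one more index $i_k$, and let $S=(i_1,\dots,i_k)$. For a matrix $N$ with rows $n_i$, let $N_S$ have the $k$ rows $n_{i_a}/\sqrt{k\pi_{i_a}}$. Then $\E N_S^\top N_S=N^\top N$.

Let $Q_S$ project onto the orthogonal complement of $F'+\R w_{i_k}$. This projector is a symmetric function of the $k$ indices. Averaging first over $i_k$ and then using exchangeability,
\[
\E\dist(\Theta^\circ,\cA(F'))^2=\E\frac{\|Q_S\theta^\circ_{i_k}\|^2}{\pi_{i_k}}=\E\|\Theta^\circ_SQ_S\|^2.
\]
Since $Q_S$ annihilates every sampled base row, $\Theta_S^\circ Q_S=L_SQ_S$ has rank at most $r$. As $Q_S=QQ_S$, it follows that
\[
\|\Theta^\circ_SQ_S\|=\|\Theta^\circ_SQ_S\|_{(r)}\le\|(\Theta^\circ-M)_S\|+\|M_SQ\|_{(r)}.
\]
The first term on the right has $L^2$ norm $\|\Theta^\circ-M\|$. For the second,
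\[
\|M_SQ\|_{(r)}^2\le\|MQ\|_{(r)}^2+\sqrt r\,\|M_S^\top M_S-M^\top M\|.
\]
The matrix $M_S^\top M_S$ is an average of $k$ independent terms, so $\E\|M_S^\top M_S-M^\top M\|^2\le k^{-1}\sum_i\|\mu_i\|^4/\pi_i$. Jensen's and Minkowski's inequalities finish the proof.
\end{proof}

\section{Analysis of the fine-tuned estimator}\label{app:main}
\subsection{One reduction of the dimension}
The following step takes a subspace $F$, an observation $Y=\Theta+\tau Z$ independent of $F$, and an integer $k\le p$ that is a multiple of $r$. Let $P_i$ be the projector onto $F+\R w_i$, and let $D\ge1$ bound the ranks of all the $P_i$.
\begin{enumerate}
\item Compute $\bar y_i=P_iy_i$ and $\hat\Gamma=\sum_i(\bar y_i\bar y_i^\top-\tau^2P_i)$. Let $F_1$ be spanned by eigenvectors for the $k$ largest eigenvalues of $\hat\Gamma$.
\item Put $\omega_i=\max(\|\bar y_i\|^2-\tau^2\Tr P_i,\ \tau^2\sqrt D)$ and $\pi_i=\omega_i/\sum_j\omega_j$.
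\item Return the subspace $F'$ of Lemma~\ref{lem:sample}.
\end{enumerate}
Every space $F'+\R w_i$ has dimension at most $2k$.

\begin{lemma}[One step]\label{lem:step}
Fix $F$, and put $\Delta=\|\Theta\|^2$. For every $\Theta^\circ\in\cC_r$,
\[
\|\dist(\Theta^\circ,\cA(F'))\|_{L^2}\le\sqrt{\dist(\Theta^\circ,\cA(F))^2+\cE^2}+\gamma,
\]
where
\[
\gamma^2=C\Big(\Delta\sqrt{r/k}+\tau\sqrt{rm\Delta}\,\big(\sqrt D/k\big)^{1/2}+\tau^2r(\sqrt{mD}+D)+\tau\sqrt{r\Delta D}\Big).
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:sample} conditionally on $Y$, with $M=\Pi_F\Theta$. Note that $\|M\|^2\le\Delta$ and $\bar y_i=\mu_i+\tau P_iz_i$. By orthogonality,
\[
\|\Theta^\circ-M\|^2=\|\Theta^\circ-\Pi_F\Theta^\circ\|^2+\|\Pi_F(\Theta^\circ-\Theta)\|^2\le\dist(\Theta^\circ,\cA(F))^2+\cE^2 .
\]
It remains to bound the expectations of the two other terms in that lemma by $\gamma^2$.

\emph{The spectral term.} Write $P_i=P_F+u_iu_i^\top$, where $u_i\perp F$ is a unit vector or zero. Put $\zeta_i=P_Fz_i$ and $g_i=u_i^\top z_i$; these are independent. Then $N=\hat\Gamma-M^\top M$ equals
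\begin{align*}
N={}&\tau^2\Big(\sum_i\zeta_i\zeta_i^\top-mP_F\Big)+\tau\sum_i\big(\mu_i(P_iz_i)^\top+P_iz_i\mu_i^\top\big)\\
&+\tau^2\sum_ig_i(\zeta_iu_i^\top+u_i\zeta_i^\top)+\tau^2\sum_i(g_i^2-1)u_iu_i^\top .
\end{align*}
By \eqref{eq:rmt}, the first term has expected operator norm at most $C\tau^2(\sqrt{mD}+D)$. The other three are sums of independent centered matrices. Their $L^2$ Frobenius norms are at most $2\tau\sqrt{\Delta D}$, $2\tau^2\sqrt{mD}$ and $\tau^2\sqrt{2m}$. Hence
\[
\E[N]_r\le C\big(\tau^2r(\sqrt{mD}+D)+\tau\sqrt{r\Delta D}\big).
\]
Let $\lambda_k$ be the $k$-th largest eigenvalue of $\hat\Gamma$. Splitting $F_1$ into $k/r$ orthogonal pieces of dimension $r$ gives
\[
k\lambda_k\le\Tr(P_{F_1}\hat\Gamma)\le\Delta+(k/r)[N]_r .
\]
A projector $P$ of rank at most $r$ with range in $F_1^\perp$ satisfies $\Tr(P\hat\Gamma)\le r\max(\lambda_k,0)$. Maximizing $\Tr(PM^\top M)$ over such $P$ yields
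\[
\|MQ\|_{(r)}^2\le r\Delta/k+2[N]_r .
\]

\emph{The sampling term.} Put $s_i=\|\mu_i\|^2$, $g=\tau^2\sqrt D$ and $\xi_i=\|\bar y_i\|^2-\tau^2\Tr P_i-s_i$. Then $\xi_i$ is centered, and
\[
\E\xi_i^2\le4\tau^2s_i+2\tau^4D\le4gs_i+2g^2 .
\]
So $\E|\xi_i|\le s_i+2g$, and therefore $\E\omega_i\le2s_i+3g$.

If $s_i\le g$, then $s_i^2/\omega_i\le s_i$. If $s_i>g$, Chebyshev's inequality gives
\[
\E\frac{s_i^2}{\omega_i}\le2s_i+\frac{s_i^2}g\,\mathbb P(\xi_i<-s_i/2)\le2s_i+16s_i+8g\le26s_i .
\]
By Cauchy--Schwarz,
\[
\E\sqrt{\sum_i\frac{s_i^2}{\pi_i}}=\E\sqrt{\sum_j\omega_j\sum_i\frac{s_i^2}{\omega_i}}\le\sqrt{26\Delta(2\Delta+3mg)}\le8\Delta+9\sqrt{mg\Delta}.
\]
Multiplying by $\sqrt{r/k}$ gives the first two terms of $\gamma^2$. These also absorb $r\Delta/k$.
\end{proof}

\subsection{Contracting the error}
\begin{proposition}[Contraction]\label{prop:contract}
Let $K\ge2^{16}$ be an integer and let $r\ge1$. From $(W,Y,\sigma,r,K)$ one can compute in polynomial time an orthogonal projection $X$ of a copy of $Y$ with noise level $\sqrt2\sigma$, such that for every $\Theta^\circ\in\cC_r$,
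\[
\|X-\Theta\|_{L^2}\le C\Big(K^{-1/4}\|\Theta\|+\sqrt K\,\sigma\sqrt\rho+\sqrt\ell\,\cE\Big).
\]
The constant $C$ does not depend on $K$.
\end{proposition}

\begin{proof}
Split $Y$ into two independent copies $Y',Y''$ with noise level $\sqrt2\sigma$. We build a subspace $F$ from $Y'$ and return $X=\Pi_FY''$. If $p<2Kr$, we take $F=\R^p$. The squared error is then $2\sigma^2mp\le4K\sigma^2\rho$, as required.

Otherwise, set $x_0=K$, $x_{j+1}=\lfloor x_j^{3/2}\rfloor$ and $k_j=rx_j$. Let $J$ be the largest index with $2k_J\le p$. We have $x_{j+1}\ge256x_j$ and $x_{j+1}\ge x_j^{5/4}$. The second inequality gives $J+1\le C\ell$.

Split $Y'$ into independent copies indexed by $0\le j\le J$, with variances
\[
\tau_j^2=8\sigma^2\,2^{\min(j,J-j)}.
\]
Lemma~\ref{lem:split} allows this because $\sum_j2\sigma^2/\tau_j^2\le1$. Starting from $F=\R^p$, perform the reduction step for $j=J,J-1,\dots,0$, using copy $j$ and $k=k_j$. At step $j$ we may take $D=D_j:=\min(p,2k_{j+1})$.

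The schedule satisfies
\[
x_j^{-1/2}\le16^{-j}K^{-1/2},\qquad
\big(\sqrt{D_j}/k_j\big)^{1/2}\le2x_j^{-1/8}\le2^{1-j},\qquad
D_j\le256^{1-(J-j)}p .
\]
In the expression for $\gamma^2$, use $\tau_j^2\le8\sigma^22^j$ for the second term and $\tau_j^2\le8\sigma^22^{J-j}$ for the last two. The loss at step $j$ then obeys
\[
\gamma_j^2\le C\big(2^{-j/2}+2^{-(J-j)}\big)\big(K^{-1/2}\Delta+\sigma\sqrt{\rho\Delta}+\sigma^2\rho\big).
\]
Since $\sigma\sqrt{\rho\Delta}\le K^{-1/2}\Delta+K^{1/2}\sigma^2\rho$, summing the geometric series gives
\[
\sum_j\gamma_j\le C\big(K^{-1/4}\|\Theta\|+K^{1/4}\sigma\sqrt\rho\big).
\]

Let $\beta$ be the $L^2$ norm of $\dist(\Theta^\circ,\cA(F))$ for the current $F$. Initially $\beta=0$. Apply Lemma~\ref{lem:step} conditionally on the earlier steps. By Minkowski's inequality, step $j$ replaces $\beta$ by at most $\sqrt{\beta^2+\cE^2}+\gamma_j$. For $a\ge0$ we have
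\[
\sqrt{(\sqrt t\,\cE+a)^2+\cE^2}\le\sqrt{t+1}\,\cE+a .
\]
So by induction the final subspace has $\beta\le\sqrt{J+1}\,\cE+\sum_j\gamma_j$.

This subspace is independent of $Y''$, and $\dim\cA(F)\le2Krm$. Therefore $\|X-\Theta\|_{L^2}\le\cE+\beta+2\sigma\sqrt{Krm}$.
\end{proof}

\subsection{Rounding to a small rank}
Each contraction increases the rank. We use the following deterministic procedure to bring it back down.

\begin{lemma}[Rounding]\label{lem:round}
Let $h=\varepsilon/20$, $r\le p$ and $\|W\|\le\Lambda\sigma$. Given $X$, one can find a subspace $F$ with $\dim F\le(2+\varepsilon)r$ such that
\[
\|X-\Pi_FX\|^2\le2h^{-3}\big(\|X-\Theta^\circ\|^2+2\sigma^2\big)
\]
for every $\Theta^\circ=\diag(\alpha)W+L\in\cC_r$ with $\|\alpha\|\le\Lambda$. The running time is polynomial in $m$, $p$, $1/\varepsilon$, $\log\Lambda$ and $\log(2+\|X\|/\sigma)$.
\end{lemma}

\begin{proof}
\emph{The algorithm.} Put $\delta=\sigma^2/\Lambda^2$ and $\eta=h^2/r$. For a matrix $0\prec G\preceq I$, define
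\[
q_i=w_i^\top Gw_i+\delta,\quad a_i=\frac{w_i^\top Gx_i}{q_i},\quad b_i=x_i-a_iw_i,\quad c_i=b_i^\top Gb_i+\delta a_i^2 .
\]
Completing the square shows that, for every real $a$,
\begin{equation}\label{eq:square}
\|G^{1/2}(x_i-aw_i)\|^2+\delta a^2=c_i+q_i(a-a_i)^2 .
\end{equation}
We call $c=\sum_ic_i$ the cost of $G$, and $f=\Tr(I-G)$ its size.

For each $\varphi=2^j\sigma^2\le\sigma^2+2\|X\|^2$ with $j\ge0$, run the following iteration from $\Sigma_0=I$. The quantities above are evaluated at $G_t=\Sigma_t^{-1}$.
\[
H_t=\frac1{c+\varphi}\sum_i\Big(b_ib_i^\top+\frac{c_i}{q_i}w_iw_i^\top\Big),\qquad
\Sigma_{t+1}=(1-\eta)\Sigma_t+\eta I+hH_t .
\]
Note that $\Sigma_t\succeq I$ for all $t$. Since $\delta a_i^2\le c_i$ and $q_i\ge\delta$,
\[
\Tr H_t\le\Xi:=2\|X\|^2/\sigma^2+3\|W\|^2/\delta,\qquad\text{so}\qquad \|\Sigma_t\|_\op\le1+r\Xi/h .
\]
Run $T_0=\lceil rh^{-3}\log(2+r\Xi/h)\rceil$ steps for each $\varphi$.

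Among all iterates of size at most $f_*=2r(1+5h)/(1-3h)$, choose one of least cost, and call it $G$. Return the span $F$ of its eigenvectors with eigenvalue at most $h$. As $h\le1/100$,
\[
\dim F\le\frac{f_*}{1-h}\le2r(1+10h)=(2+\varepsilon)r .
\]
Moreover $I-P_F\preceq G/h$, so $\|X-\Pi_FX\|^2\le\sum_i\|(I-P_F)b_i\|^2\le c/h$.

Put $o_i=\|x_i-\theta_i^\circ\|^2+\delta\alpha_i^2$ and $o=\sigma^2+\sum_io_i$, so that $o\le\|X-\Theta^\circ\|^2+2\sigma^2$. It suffices to find an iterate of size at most $f_*$ and cost at most $2o/h^2$. If $o/h^2\ge\|X\|^2$, the iterate $G_0=I$ works. Otherwise the grid contains some $\varphi\in[o/h^2,2o/h^2]$, and we study that run.

\emph{Two trace bounds.} Let $V$ be an $r$-dimensional space containing the rows of $L$. At step $t$, put
\[
v_t=\frac c{c+\varphi},\qquad \tilde H=G_t^{1/2}H_tG_t^{1/2},\qquad \tilde b_i=G_t^{1/2}b_i,\qquad \tilde w_i=G_t^{1/2}w_i,
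\]
and let $P$ project onto $G_t^{1/2}V$. We claim that
\begin{equation}\label{eq:traces}
\Tr\tilde H\le2v_t,\qquad\Tr(P\tilde H)\ge v_t-h^2 .
\end{equation}
The first bound follows from $\|\tilde b_i\|^2\le c_i$ and $\|\tilde w_i\|^2\le q_i$.

For the second, put $d_i=a_i-\alpha_i$. The vector $\tilde b_i+d_i\tilde w_i=G_t^{1/2}(x_i-\alpha_iw_i)$ is within $\|x_i-\theta_i^\circ\|$ of $G_t^{1/2}V$. If $c_i>0$, then \eqref{eq:square} and Cauchy--Schwarz give
\[
c_i+q_id_i^2-o_i\le\|P\tilde b_i+d_iP\tilde w_i\|^2\le\Big(\frac{\|P\tilde b_i\|^2}{c_i}+\frac{\|P\tilde w_i\|^2}{q_i}\Big)(c_i+q_id_i^2).
\]
Hence $\|P\tilde b_i\|^2+(c_i/q_i)\|P\tilde w_i\|^2\ge c_i-o_i$, which is also true when $c_i=0$. Summing over $i$ and using $o\le h^2\varphi$ proves \eqref{eq:traces}.

\emph{The average size.} Bars denote averages over $0\le t<T_0$. Let
\[
M_t=G_t^{1/2}\Sigma_{t+1}G_t^{1/2}=(1-\eta)I+\eta G_t+h\tilde H .
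\]
Then
\[
\log\det\Sigma_{t+1}-\log\det\Sigma_t=\log\det M_t\le\Tr(M_t-I)\le-\eta f_t+2hv_t .
\]
Since $\log\det\Sigma_{T_0}\ge0$, summing gives $\bar f\le2r\bar v/h$.

\emph{The average cost.} Let the columns of $U$ be an orthonormal basis of $V$, and put $\psi_t=-\log\det(U^\top G_tU)$. Then $\psi_0=0$ and $\psi_{T_0}\le r\log\|\Sigma_{T_0}\|_\op\le h^3T_0$.

If $\tilde U$ is an orthonormal basis of $G_t^{1/2}V$, then $\psi_{t+1}-\psi_t=-\log\det(\tilde U^\top M_t^{-1}\tilde U)$. Since $M_t\succeq(1-\eta)(I+h\tilde H)$ and $\|\tilde H\|_\op\le2$,
\[
M_t^{-1}\preceq\frac1{1-\eta}\Big(I-\frac h{1+2h}\tilde H\Big).
\]
Using $\log\det(I-N)\le-\Tr N$ and \eqref{eq:traces}, we obtain
\[
\psi_{t+1}-\psi_t\ge\frac{h(v_t-h^2)}{1+2h}+r\log(1-\eta)\ge\frac{h(v_t-h^2)}{1+2h}-\frac{h^2}{1-h^2}.
\]
Averaging over $t$ yields
\[
\bar v\le h^2+(1+2h)\Big(\frac h{1-h^2}+h^2\Big)\le h(1+5h).
\]
Thus $\bar f\le2r(1+5h)$, and $v_t\le1/2$ for at least a fraction $1-3h$ of the steps. One of these steps has $f_t\le f_*$. Its cost is at most $\varphi\le2o/h^2$.
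\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $T=\lceil\log_4\Lambda\rceil$. Split $Y$ into independent copies $Y_0,\dots,Y_{T-1}$ with variances $\sigma_t^2=2^{T-t}\sigma^2$. Start from $\hat\Theta_0=0$, and for $t=0,\dots,T-1$ do the following.
\begin{enumerate}
\item Apply Proposition~\ref{prop:contract} to $Y_t-\hat\Theta_t$, with rank $4r$ and noise level $\sigma_t$. Add $\hat\Theta_t$ to the result, and call the sum $X_t$.
\item Apply Lemma~\ref{lem:round} to $X_t$ with rank $r$, and set $\hat\Theta_{t+1}=\Pi_FX_t$.
\end{enumerate}
Return $\hat\Theta_T$. Its scales and factors are read off from the last subspace $F$.

Each $\hat\Theta_t$ has an adapter of rank at most $(2+\varepsilon)r$, so $\Theta^\circ-\hat\Theta_t\in\cC_{4r}$. This matrix is at distance $\cE$ from the current target $\Theta-\hat\Theta_t$, and $Y_t$ is independent of $\hat\Theta_t$. Put $\mathcal R_t=\|\hat\Theta_t-\Theta\|_{L^2}$. Conditioning on $\hat\Theta_t$ and using Minkowski's inequality,
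\[
\|X_t-\Theta\|_{L^2}\le C\big(K^{-1/4}\mathcal R_t+\sqrt K\sigma_t\sqrt\rho+\sqrt\ell\,\cE\big).
\]
By Lemma~\ref{lem:round} and the triangle inequality,
\[
\mathcal R_{t+1}\le Ch^{-3/2}\big(\|X_t-\Theta\|_{L^2}+\cE+\sigma\big).
\]
Choose $K$, depending only on $\varepsilon$, so that the resulting coefficient of $\mathcal R_t$ is at most $1/4$. Then
\[
\mathcal R_{t+1}\le\tfrac14\mathcal R_t+C_\varepsilon\big(2^{(T-t)/2}\sigma\sqrt\rho+\sqrt\ell\,\cE\big).
\]
We have $4^{-T}\mathcal R_0\le\sigma$, and $\sum_{s\ge1}4^{1-s}2^{s/2}$ is finite. Hence $\mathcal R_T\le C_\varepsilon(\sigma\sqrt\rho+\sqrt\ell\,\cE)$, which is the claimed bound.

For the running time, note that both steps use orthogonal projections. So $\|\hat\Theta_{t+1}\|\le\|X_t\|\le2\|\hat\Theta_t\|+\|Y_t''\|$, where $Y_t''$ is a Gaussian copy of $Y$ with noise level $\sqrt2\sigma_t$. Every fixed moment of $\log(2+\|X_t\|/\sigma)$ is therefore polynomial in $\log(mp\Lambda)$, and the expected running time is polynomial. \qed

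\section{Lower bounds}\label{app:lower}
\subsection{Proof of Proposition~\ref{prop:lower}}
(i) Give independent uniform values $\pm\sigma$ to the entries in the first $r$ rows if $p\ge m$, or in the first $r$ columns otherwise. Set all other entries to zero. The resulting matrix lies in $\cC_r$ with $\alpha=0$, and has norm at most $\Lambda\sigma$. Each of the $r\max(m,p)$ random entries has Bayes risk equal to a positive universal constant times $\sigma^2$.

(ii) Take a graph with $p$ vertices and $m$ edges. For the edge $i=\{a,b\}$, put $w_i=e_a+e_b$ and $\theta_i=e_a$, where $e_a$ is a coordinate vector. Let $r$ be the size of a minimum vertex cover. Since $\theta_i=e_a=w_i-e_b$, we have $\Theta\in\cC_r$ with $\alpha\in\{0,1\}^m$.

Choose $\sigma$ inverse-polynomially small and $\Lambda$ polynomially large, simulate $Y$, and run the algorithm. By Markov's inequality, $\|\hat\Theta-\Theta\|\le1/(3p)$ with probability at least $0.9$.

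Let $r'\le br$ be the rank of the returned adapter. Let $N\in\R^{p\times(p-r')}$ have orthonormal columns spanning the orthogonal complement of its row space, and write $n_a$ for the rows of $N$. For each edge,
\[
\|(1-\hat\alpha_i)n_a-\hat\alpha_in_b\|=\|N^\top(\theta_i-\hat\theta_i)\|\le1/(3p).
\]
One of the two coefficients has modulus at least $1/2$, and all rows of $N$ have norm at most one. So $n_a$ and $n_b$ span a parallelogram of area at most $2/(3p)$.

Now select $p-r'$ vertices greedily, each time taking the row farthest from the span of the rows already selected. Since $N^\top N=I$, the squared distances of all rows to that span sum to at least one. Each selected distance is thus at least $p^{-1/2}$, and any two selected rows span an area of at least $1/p$. The selected vertices therefore form an independent set, and the other $r'$ vertices form a cover. As $r$ is unknown, we try every value and keep the smallest valid cover. \qed

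\subsection{Proof of Proposition~\ref{prop:wd}}
Index the columns by $0,\dots,m$. Put $w_i=e_0+m^{-1/2}e_i$ and $\theta_i=\sqrt m\,e_i=mw_i-me_0$. Then $\Theta\in\cC_1$ and $\|\Theta\|=m$. Let $\kappa=1/50$. With probability tending to one, $m/2\le\|Z\|\le2m$ and $\langle Z,\Theta\rangle\le\kappa m^2$.

On this event, suppose that a solution $\hat\Theta=\diag(\hat\alpha)W+\hat L$ has error $D=\hat\Theta-\Theta$ with $\|D\|\le\kappa m$. Let $R=Y-\hat\Theta=Z-D$. The optimality conditions give $\|R\|_\op\le\lambda$ and $\langle R,\hat\Theta\rangle=\lambda\|\hat L\|_*$. Hence $\lambda\ge\|R\|/\sqrt m\ge\sqrt m/4$, and
\[
\lambda\|\hat L\|_*=\langle Z,\Theta\rangle+\langle Z,D\rangle-\langle D,\hat\Theta\rangle\le5\kappa m^2 .
\]
So $\|\hat L\|_*\le20\kappa m^{3/2}$. Column $0$ gives $\hat\alpha=(D-\hat L)e_0$, whence $\|\hat\alpha\|\le21\kappa m^{3/2}$. It follows that
\[
(1-\kappa)m^{3/2}\le\sum_{i=1}^m\hat\Theta_{ii}\le\|\hat\alpha\|+\|\hat L\|_*\le41\kappa m^{3/2},
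\]
which is false for $\kappa=1/50$. \qed

\section{Extension to multi-source fine-tuning}\label{app:multi}
We prove Theorem~\ref{thm:multi}. For $S\subset\{1,\dots,m\}$, let $N_S$ be the span of the rows indexed by $S$ in all $k$ base matrices. Organize the row indices in a binary tree of depth $\lceil\log_2m\rceil$ by repeated halving. A \emph{block} is a set of rows together with a subspace of $\R^p$. We use three kinds:
\begin{enumerate}
\item all rows, with the subspace $N_{\{1,\dots,m\}}^\perp$;
\item for each node $S$ with parent $S'$, the rows $S$ with the subspace $N_{S'}\cap N_S^\perp$, which has dimension at most $k|S'\setminus S|$;
\item each single row $i$, with the subspace $N_{\{i\}}$.
\end{enumerate}
Along the path from the root to a leaf, these subspaces form an orthogonal decomposition of $\R^p$. So the blocks form an orthogonal decomposition of $\R^{m\times p}$. In orthonormal coordinates, the noise in each block is standard Gaussian.

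On a block of the first two kinds, all the base rows involved vanish, so $\Theta^\circ$ has rank at most $r$ there. Define $\tilde\Theta$ on such a block as a best approximation of $Y$ of rank at most $r$. On a block of the third kind, let $\tilde\Theta$ equal $Y$.

Fix a block of the first two kinds, and restrict all matrices to it. Put $a=\|\tilde\Theta-\Theta\|$ and $b=\|\Theta^\circ-\Theta\|$. From $\|Y-\tilde\Theta\|\le\|Y-\Theta^\circ\|$ we get
\[
a^2-b^2\le2\sigma\langle Z,\tilde\Theta-\Theta^\circ\rangle\le2\sigma\sqrt{2r}\,\|Z\|_\op(a+b).
\]
Hence $a\le b+2\sigma\sqrt{2r}\,\|Z\|_\op$.

By \eqref{eq:rmt}, the sum of $\E\|Z\|_\op^2$ over the blocks at one level of the tree is at most $C(k+1)m$. The first block contributes at most $C(m+p)$. The blocks of the third kind have total expected squared error at most $\sigma^2km$. Minkowski's inequality, applied jointly over the blocks and the noise, gives the stated bound. \qed

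\end{document}
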